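# How Small Can the Bias of a Nadaraya–Watson Variance Estimator Be?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the least worst-case bias with which the exact, unconditional variance of the Nadaraya–Watson estimator can be estimated from the same $n$ i.i.d. observations. The kernel is nonnegative, the bandwidth $h$ is nonrandom, and there are $d$ regressors. Over all distributions with $EY^2\le1$, the least bias is $(16/27)^n$ up to a polynomial factor. If the variance estimator, scaled by $nh^d$, must have bounded mean absolute value, the answer depends on the tail of the kernel. It is $\exp\{-\Theta(nh^d)\}$ for kernels with bounded convex support and $\exp\{-\Theta(nh^{2d/(d+2)})\}$ for the Gaussian kernel. These rates assume bounds on the design density and error variance, sub-exponential responses, and a bandwidth that vanishes but not too quickly. They assume no smoothness. Under continuity, the optimal estimators have the limiting variance of the sandwich estimator, and no estimator with uniformly negligible bias has a smaller one.

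**KEYWORDS** Nonparametric Standard Errors; Bias Reduction; Lower Bounds; U-Statistics

**MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62G20; 62C20

## 1. Introduction

A squared standard error is itself an estimator, and competing versions can be compared by their biases and variances. Chu, Jacho-Chávez and Linton (2020), henceforth CJL, made this comparison for kernel regression. They found biases of the order of the squared bandwidth and no general ranking among them. This paper asks how far the bias can be reduced by any method, and at what cost.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with law $P$, where $X_i\in\mathbb R^d$ and

$$Y_i=m_0(X_i)+\epsilon_i,\qquad E[\epsilon_i|X_i]=0,\qquad E[\epsilon_i^2|X_i]=\sigma^2(X_i).\tag{1.1}$$

Fix a point $x$, a kernel $K\ge0$ and a nonrandom bandwidth $h$. Put $K_i=K((X_i-x)/h)$, $S=\sum_iK_i$ and $N=nh^d$. The Nadaraya–Watson (NW) estimator is $\hat m=\sum_iK_iY_i/S$, with $\hat m=0$ if $S=0$. Our target is its actual sampling variance,

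$$V_n(P)=\operatorname{Var}_P(\hat m),\qquad v_n(P)=NV_n(P).$$

CJL centre their limit theorems at $v(x)=\|K\|_2^2\sigma^2(x)/f_X(x)$, which is the limit of $v_n$. Our bias results concern $v_n$ itself.

There are three findings. The first holds for all laws with $EY^2\le1$, and the others hold under the conditions of Section 3.

1. No unbiased estimator of $V_n$ exists, but one has bias at most $7n^2(16/27)^n$. The base $16/27$ cannot be lowered for any kernel or bandwidth.
2. A usable estimator of $v_n$ should at least have bounded mean absolute value. Under this restriction, the least bias for a kernel proportional to $\exp(-c\|u\|^a)$ is
$$\exp\{-\Theta(nh^{ad/(a+d)})\}.$$
Kernels with bounded convex support correspond to $a=\infty$. The tail of the kernel, which affects only constants in first-order theory, thus determines the power of $h$ in the exponent.
3. These biases are attained with the limiting variance $s_1(x)$ of CJL's first estimator, and that variance cannot be improved while the bias remains uniformly negligible.

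### 1.1. Literature Review

For linear regression, Chesher and Jewitt (1987) bound the bias of White's (1980) estimator. For kernel regression, the closest work is CJL. Calonico, Cattaneo and Farrell (2018, 2022) show the benefit for coverage of targeting a fixed-$n$ variance, in their case the conditional one.

Efron and Stein (1981) analyse the bias of the jackknife variance. Iterated resampling removes any fixed number of terms from the bias of a smooth functional; see Hall and Martin (1988) and Jiao and Han (2020). Obstructions to exact unbiasedness go back to Halmos (1946), and Bengio and Grandvalet (2004) give one for a variance. Doss and Sethuraman (1989) and Derumigny and Schmidt-Hieber (2023) prove general trade-offs between bias and variance. For the variance of the NW estimator, we know of no earlier lower bound on the bias and no exponentially small upper bound.

Several of our tools come from elsewhere. Unbiased estimation of a polynomial approximation is familiar from entropy estimation (Paninski, 2003). The approximation of monomials is due to Newman and Rivlin (1976), and we use the probabilistic form in Sachdeva and Vishnoi (2014). Our problem involves extrapolation from $n$ to $2n$ observations, as does the unseen species problem of Good and Toulmin (1956). There, Orlitsky, Suresh and Wu (2016) use truncation for upper bounds, and Polyanskiy and Wu (2019) use complex analysis for lower bounds.

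Section 2 defines the estimators, Section 3 states the results, and Section 4 gives an example. Section 5 concludes. The appendices contain all proofs.

## 2. Estimators of $v_n$

The Laplace representation of a ratio (see Cressie et al., 1981) gives

$$\hat m=\int_0^\infty F_t\,dt,\qquad F_t=e^{-tS}\sum_iK_iY_i.\tag{2.1}$$

We also write $K$ for the weight of a generic observation. For $s,t\ge0$, let $u=1-e^{-sK}$ and $u'=1-e^{-tK}$, and define

$$g=\big(u,\ u',\ uu',\ KY(1-u)(1-u'),\ KY(1-u)u',\ KYu(1-u'),\ K^2Y^2(1-u)(1-u')\big).$$

For $w\in\mathbb C^7$, put $\alpha=(1-w_1)(1-w_2)$, $\beta=1-w_1-w_2+w_3$ and

$$\Gamma(w)=nw_7\beta^{n-1}+n(n-1)w_4^2\beta^{n-2}-n^2(w_4+w_5)(w_4+w_6)\alpha^{n-1}.$$

At $w=Eg$, the first two terms sum to $EF_sF_t$ and the subtracted term is $EF_s\,EF_t$. Hence

$$\operatorname{Cov}(F_s,F_t)=\Gamma(Eg).\tag{2.2}$$

For a polynomial $Q$ of degree at most $n$, let $U(Q)$ be the U-statistic with mean $Q(Eg)$. It replaces each monomial $w_{l_1}\cdots w_{l_j}$ by the average of $g_{i_1,l_1}\cdots g_{i_j,l_j}$ over the $(n)_j=n!/(n-j)!$ tuples of distinct indices. It is the unique symmetric multi-affine function of $g_1,\dots,g_n$ that equals $Q$ on the diagonal, so it commutes with affine changes of coordinates. Since $\Gamma$ has degree $2n$, it must first be approximated.

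**A global approximation.** Let $I,I'$ be independent copies of $\mathrm{Bin}(2n-2,\frac12)-(n-1)$, and let $\mathsf T_j$ be the Chebyshev polynomials. Define

$$\Pi(w)=E\big[\mathsf T_{|I|}(1-2w_1)\,\mathsf T_{|I'|}(1-2w_2)\,\mathbb I(|I|+|I'|\le n-2)\big],$$

$$T^*=\hat m^2-n^2\int_0^\infty\!\!\int_0^\infty U\big((w_4+w_5)(w_4+w_6)\Pi\big)\,ds\,dt.\tag{2.3}$$

**Two local approximations.** Let $\Gamma_J$ be the sum of the monomials of $\Gamma$ of degree at most $J$. For $j=0,1$, set

$$T_j=\int_0^{\tau_j}\!\!\int_0^{\tau_j}U(\Gamma_{J_j})\,ds\,dt,\qquad \hat v_+=N\max(T_0,0),\qquad \hat v_\dagger=NT_1.\tag{2.4}$$

Here $\tau_0$ is a small constant and $J_0=\lceil C_1\tau_0N\rceil$, with $C_1$ large. The estimator $\hat v_\dagger$ is used only for kernels with finite tail index $a$. For a small constant $\eta$, it takes

$$L=\eta h^{-ad/(a+d)},\qquad \tau_1=e^{L-1},\qquad J_1=\lceil C_1NL^{d/a}\rceil.$$

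Both turn out to be small corrections of the sandwich estimator

$$\hat v_0=NS^{-2}\sum_iK_i^2(Y_i-\hat m)^2.$$

## 3. Main Results

The letters $c,C$ denote positive constants that may change between occurrences and do not depend on $n$ or on $P$ in the stated class. Both $\asymp$ and $\Theta$ mean equality up to such constants. For random variables, $\|\cdot\|_q$ is the $L^q$ norm.

**Assumption 3.1.** $K$ is a bounded probability density on $\mathbb R^d$.

**Assumption 3.2.** Either $\{K>0\}$ is bounded and convex, in which case $a=\infty$ and $k_n=N$; or $K(u)=c_1\exp(-c_2\|u\|^a)$ with $0<a<\infty$, in which case $k_n=nh^{ad/(a+d)}$.

**Assumption 3.3.** $h\to0$ and $N/\log n\to\infty$. If $a<\infty$, then also $k_n^2/(n\log n)\to\infty$.

**Assumption 3.4.** $X$ has a density $f_X\le C_0$. Both $f_X$ and $\sigma^2$ are at least $1/C_0$ within distance $1/C_0$ of $x$. Also, $E[\exp(|Y|/C_0)|X]\le C_0$.

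**Assumption 3.5.** $f_X$ and $E[Y^j|X=\cdot\,]$, $j\le4$, are continuous at $x$.

Assumption 3.2 covers the usual compactly supported kernels and the Gaussian kernel of CJL's simulations. For all of these, Assumption 3.3 allows $h\propto n^{-1/(d+4)}$.

Let $\mathcal P$ be the class of laws satisfying Assumption 3.4. The lower bound uses one fixed law $P_0$. Under $P_0$, $X$ has a $C^\infty$ density $f_0$ supported in the unit ball about $x$, with $f_0(x)>0$, and

$$Y=\|X-x\|^2-1+\epsilon,$$

where $\epsilon$ is standard normal and independent of $X$. We take $C_0$ large enough that $\mathcal P$ contains every law obtained from $P_0$ by multiplying $f_0$ by a function with values in $[\frac12,6]$.

Finally, let $\mu_l=\int K^l$ and $m_4(x)=E[\epsilon^4|X=x]/\sigma^4(x)-1$. The limiting variance in CJL's Theorem 1 is

$$s_1(x)=\frac{\sigma^4(x)}{f_X^3(x)}\big\{\mu_4(m_4(x)+1)+4\mu_2^3-4\mu_2\mu_3\big\}.$$

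**Theorem 1.** *Under Assumption 3.1, for every $n\ge2$ and $h>0$,*

$$\frac1{10\sqrt n}\Big(\frac{16}{27}\Big)^n\le\inf_T\ \sup_{P:\,EY^2\le1}|E_PT-V_n(P)|\le7n^2\Big(\frac{16}{27}\Big)^n.$$

*The infimum is over all estimators, and $T^*$ satisfies the upper bound.*

**Theorem 2.** *Let Assumptions 3.1–3.3 hold. Suppose that a sequence of estimators $\hat v$ satisfies at least one of the conditions*

$$\hat v\ge0,\qquad \sup_{P\in\mathcal P}E_P|\hat v|=O(1),\qquad E_{P_0}\hat v^2=O(1).$$

*Then, for all large $n$,*

$$\sup_{P\in\mathcal P}|E_P\hat v-v_n(P)|\ge e^{-Ck_n}.$$

*Now fix $q\geq1$, and restrict this last supremum to laws that differ from $P_0$ only in $f_X$, with all derivatives of $f_X-f_0$ up to order $q$ bounded by one. Under the second or third condition, it is still at least $e^{-C_qk_n\log n}$.*

**Theorem 3.** *Let Assumptions 3.1–3.3 hold. The constants $C_1,\tau_0,\eta$ can be chosen, depending only on $K,d,C_0$, so that for all large $n$ and all $P\in\mathcal P$:*

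*(a) $|E\hat v_+-v_n|\le e^{-cN}$;*

*(b) if $a<\infty$, then $|E\hat v_\dagger-v_n|\le e^{-ck_n}$;*

*(c) each of these estimators satisfies $\|\hat v-\hat v_0\|_2\le C/N$ and $\|\hat v-v_n\|_2\le C/\sqrt N$.*

**Theorem 4.** *Let Assumptions 3.1–3.5 hold for a fixed $P$.*

*(a) Each estimator in Theorem 3 satisfies $\sqrt N(\hat v-v_n)\xrightarrow{d}\mathcal N(0,s_1(x))$ and $N\operatorname{Var}(\hat v)\to s_1(x)$.*

*(b) Suppose that $P$ satisfies Assumption 3.4 with a constant smaller than $C_0$. Then every estimator of $v_n$ whose bias is $o(N^{-1/2})$ uniformly over $\mathcal P$ has $\liminf N\operatorname{Var}_P(\hat v)\ge s_1(x)$.*

Theorems 2 and 3 together give the optimal bias $\exp\{-\Theta(k_n)\}$. The second part of Theorem 2 shows that smoothness assumptions such as CJL's can improve the exponent by at most a factor $\log n$. Since $k_n=o(n)$, Theorem 1 shows that some restriction on $\hat v$ is needed in Theorem 2.

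**Table 1.** Least worst-case bias for $d=1$ and $h\propto n^{-1/5}$.

| Kernel | Estimators and laws | Bias |
|---|---|---|
| Bounded convex support | Bounded mean absolute value, over $\mathcal P$ | $\exp\{-\Theta(n^{4/5})\}$ |
| Gaussian | Bounded mean absolute value, over $\mathcal P$ | $\exp\{-\Theta(n^{13/15})\}$ |
| Laplace | Bounded mean absolute value, over $\mathcal P$ | $\exp\{-\Theta(n^{9/10})\}$ |
| Any | Unrestricted, over $EY^2\le1$ | $(16/27)^{n+O(\log n)}$ |

Theorem 4(b) follows from a standard information inequality. It shows that the smaller variances in CJL's Table 2 cannot be combined with a uniformly negligible bias. The proof of Theorem 3 also shows that the pairs bootstrap, with infinitely many replications, equals $\hat v_0+O_p(1/N)$. It therefore shares the limit law in Theorem 4(a).

## 4. An Example

We report no simulations. Instead, an exact calculation shows why Theorems 1 and 2 differ.

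Take the uniform kernel and $Y\equiv1$. Let $p$ be the probability of the window and $k$ the number of observations in it. Then $V_n=(1-p)^n-(1-p)^{2n}$. By the Chu–Vandermonde identity, the Taylor polynomial of degree $n$ of $(1-p)^{2n}$ has the unbiased estimator

$$\sum_{j=0}^k(-1)^j\binom kj\frac{(2n)_j}{(n)_j}=(-1)^k\prod_{i=0}^{k-1}\frac{n+i}{n-i}.$$

This alternates in sign and has modulus at least one, although its target is exponentially small. For $1\ll k\ll n$, the logarithm of the modulus is about $k^2/n$.

This suggests a heuristic for $k_n$. A bias of $e^{-k}$ requires accounting for the $k\asymp nR^d$ observations within some radius $R$. The kernel damps the resulting oscillation through the shell in which the weights are comparable to the weight at radius $R$. That shell holds about $k(h/R)^a$ observations. Damping balances growth when $k(h/R)^a\asymp k^2/n$, which gives $k\asymp k_n$.

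## 5. Conclusions

Under our assumptions, the bias in estimating the sampling variance of the NW estimator can be made exponentially small without raising the limiting variance of the sandwich estimator. The best order of the exponent is set by the tail of the kernel.

The constants in the exponents of Theorems 2 and 3 are not matched, and the tuning constants depend on $C_0$. For bounded support, the optimal estimator is nonnegative, and the lower bound uses the convention $\hat m=0$ on an empty window. For $a<\infty$ no convention is involved, but $\hat v_\dagger$ can be negative with vanishing probability. In that case we leave open where the least bias of a nonnegative estimator lies between $e^{-Ck_n}$ and $e^{-cN}$.

## A. Proof of Main Theorems

### Proof of Theorem 1

*Upper bound.* For $y=\cos^2(\theta/2)$, the binomial theorem gives

$$y^{n-1}=E\cos(I\theta)=E\,\mathsf T_{|I|}(2y-1).$$

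Let $B\sim\mathrm{Bin}(4n-4,\frac12)$. By symmetry and Markov's inequality, for $w_1,w_2\in[0,1]$,

$$|\alpha^{n-1}-\Pi|\le\Pr(|I|+|I'|\ge n-1)\le4\Pr(B\ge3n-3)\le\frac{4E3^B}{27^{n-1}}=4\Big(\frac{16}{27}\Big)^{n-1}.$$

Since $\int_0^\infty E|KYe^{-sK}|\,ds\le E|Y|\le1$, Fubini's theorem applies to (2.3). With $\alpha^{n-1}$ in place of $\Pi$, the population version of the subtracted term is $(E\hat m)^2$. The bias of $T^*$ is therefore at most $4n^2(16/27)^{n-1}\le7n^2(16/27)^n$.

*Lower bound.* Put mass $1-y$ on a point with positive weight and $Y=1$, and mass $y$ on a second point with $Y=0$. Both $ET$ and $E\hat m^2$ are polynomials in $y$ of degree at most $n$.

Set $y=\cos^2(\theta/2)$. Then the bias and $(E\hat m)^2$ have the same Fourier coefficient at frequency $n+1$, and its modulus bounds the supremum of the bias from below.

Since $K$ is integrable, the second weight can be taken arbitrarily small. In the limit, $E\hat m=1-y^n$ uniformly in $y$, so the coefficient tends to that of $y^{2n}$, which is

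$$2^{-4n}\binom{4n}{n-1}\ge\frac{2^{-4n}}4\binom{4n}n\ge\frac1{4\sqrt{6n}}\Big(\frac{16}{27}\Big)^n.$$

The last step is the usual Stirling bound. ∎

### Proof of Theorem 2

By Lemma 4, $v_n$ is bounded on $\mathcal P$. A nonnegative estimator with bias at most one thus satisfies the second condition, so we assume the second or the third. Put $T=\hat v/N$; then $E_{P_0}|T|\to0$.

The plan is to extend the bias to signed measures, show that it is large at one of them, and interpolate back to probability laws.

*Step 1: a signed measure.* If $a=\infty$, let $\mathcal B$ be the set of regressor values with positive weight. If $a<\infty$, let $\mathcal B$ be the ball about $x$ whose radius $R$ solves

$$\ell:=c_2(R/h)^a=\Lambda n/k_n,$$

where $\Lambda$ is a large constant.

Choose a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $\mathcal B$, vanishes beyond distance $n^{-2}$ from it, and has derivatives of order $j$ bounded by $C_jn^{2j}$. If $a<\infty$, take it radial and nonincreasing. Then $p=E_{P_0}\psi\asymp k_n/n\to0$. By convexity of $\mathcal B$, we also have $P_0(\mathcal B)\ge p-1/n$.

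For $z\in\mathbb C$, define the measure of total mass one

$$dP_z=\Big(1-\frac{2z(\psi-p)}{1-2p}\Big)dP_0.$$

Let $E_z$ denote integration against $P_z^{\otimes n}$, and define the polynomial

$$b(z)=E_zT-E_z\hat m^2+(E_z\hat m)^2.$$

For $0\le z\le\frac15$, we have $P_z\in\mathcal P$, and $b(z)$ is the bias of $T$. At $z=1$, the density is $dP_1/dP_0=(1-2\psi)/(1-2p)$. Hence, for any statistic $Z$,

$$|E_1Z|\le(1-2p)^{-n}E_0|Z|,\qquad 1-P_1(\mathcal B)\ge\frac{1-p-1/n}{1-2p}.\tag{A.1}$$

*Step 2: $b(1)\ge c$.* If $a=\infty$, let $m_*=\sup_{\mathcal B}m_0$. Otherwise let $m_*$ be the value of $m_0$ at a radius where $\psi=\frac12$. In both cases, $m_*\to-1$ and

$$K\,(m_0-m_*)(1-2\psi)\ge0.$$

Applying (2.1) to $Y-m_*$ gives

$$\mu:=E_1(\hat m-m_*)=|m_*|\,P_1(K=0)^n+n\int_0^\infty\rho(t)\phi(t)^{n-1}dt,\tag{A.2}$$

where $\rho(t)=\int K(m_0-m_*)e^{-tK}dP_1\ge0$ and $\phi(t)=\int e^{-tK}dP_1$.

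The function $\phi$ is positive. For $a=\infty$, it is at least one, because $P_1$ is negative wherever $K>0$. For $a<\infty$, let $K_*$ be the weight at the radius just chosen. Then $(e^{-tK}-e^{-tK_*})(1-2\psi)\ge0$, so $\phi(t)\ge e^{-tK_*}$. Thus there is no cancellation in (A.2).

We claim that

$$(1-2p)^n\mu^2\ge c.\tag{A.3}$$

For $a=\infty$, this follows from the first term of (A.2), from (A.1), and from $(1-p)^2\ge1-2p$.

For $a<\infty$, let $K_R$ be the weight at radius $R$ and write $K=K_Re^{-y}$. Under $P_0$, the density of $y$ is at most $Ch^d(\ell+y)^{d/a-1}$ on $(-\ell,\infty)$. Moreover $p\asymp h^d\ell^{d/a}$ and $p\ell\asymp\Lambda^{1+d/a}$, with constants free of $\Lambda$.

For $t\in[1/K_R,2/K_R]$,

$$|1-e^{-tK}-\mathbb I_{\mathcal B}|\le2e^{-|y|},\qquad E_{P_0}e^{-|y|}\le Cp/\ell\le C\Lambda^{-1-d/a}p^2.$$

Thus $\phi(t)\ge1-P_1(\mathcal B)-C\Lambda^{-1-d/a}p^2$. Fix $\Lambda$ large. Using (A.1) and $np^2\to\infty$, we obtain on this interval

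$$(1-2p)\phi(t)^2\ge\frac{(1-p)^2}{1-2p}-\frac{p^2}2\ge1+\frac{p^2}2.$$

The shell $1\le y\le2$ has $P_0$-probability at least $cp/\ell\gg1/n$. Its distance from $\mathcal B$ is at least $cR/\ell\ge cp^2\gg1/n$. On it, therefore, $\psi=0$ and $m_0-m_*\ge n^{-2}$. Keeping only this shell gives

$$\int_{1/K_R}^{2/K_R}\rho(t)\,dt=\int(m_0-m_*)\big(e^{-K/K_R}-e^{-2K/K_R}\big)dP_1\ge cn^{-3}.$$

Hence $(1-2p)^n\mu^2\ge cn^{-4}(1+p^2/2)^{n-1}$, which diverges by Assumption 3.3. This proves (A.3).

Under $P_0$, $\hat m$ converges to $-1$ in probability and is bounded in $L^4$. So $E_0(\hat m-m_*)^2\to0$. By (A.1) and (A.3),

$$b(1)=E_1T-E_1(\hat m-m_*)^2+\mu^2\ge(1-2p)^{-n}(c-o(1))\ge c/2.$$

*Step 3: interpolation.* Let $P'\in\mathcal P$ have density $(1+5\psi+5p)/(1+10p)$ relative to $P_0$. For $|z|\le2$, we have $|P_z|\le(1+10p)P'$.

Under the second condition, $E_{P'}|T|\le C$. Under the third, Cauchy–Schwarz gives $E_{P'}|T|\le C(1+Cp)^{n/2}$. Also $E_{P'}\hat m^2\le C$. Therefore $|b(z)|\le e^{Ck_n}$ for $|z|\le2$.

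Let $0<\varepsilon\le\frac15$, and take the nodes $z_j=j\varepsilon/J$, $0\le j\le J$. The absolute values of their Lagrange polynomials at $z=1$ sum to at most

$$(J/\varepsilon)^J2^J/J!\le(2e/\varepsilon)^J.$$

On $|z|=2$, we have $|1-z_j|/|z-z_j|\le5/9$. Hermite's contour formula for the interpolation error now gives

$$c\le|b(1)|\le(2e/\varepsilon)^J\max_j|b(z_j)|+2e^{Ck_n}(5/9)^{J+1}.$$

Take $J$ to be a large multiple of $k_n$, so that the last term vanishes in the limit. The choice $\varepsilon=\frac15$ proves the first claim. With $\varepsilon=n^{-2q-1}$, every $P_{z_j}$ satisfies the derivative bounds, which proves the second. ∎

### Proof of Theorem 3

Write $\xi(t)=E(1-e^{-tK})$ and $\omega(t)=E[e^{-tK}(1-e^{-tK})]$.

*Step 1: bias.* Put

$$D(w)=n|w_7|+n^2|w_4|^2+n^2|w_4+w_5||w_4+w_6|.$$

Cauchy's estimate for $z\mapsto\Gamma(zw)$ on $|z|=2$ gives

$$|\Gamma(w)-\Gamma_J(w)|\le2^{2-J}D(w)\exp\{2n(|w_1|+|w_2|+|w_3|)\}.\tag{A.4}$$

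By Lemma 3, $n\xi(\tau_j)\asymp J_j/C_1$. We will meet finitely many factors $2^{-J_j}\exp(CJ_j/C_1)$ in which $C$ is free of the tuning constants. Choose $C_1$ so large that each is at most $e^{-J_j/2}$. The constants $\tau_0,\eta\le1$ are chosen afterwards.

Since $Ke^{-sK}\le C/(1+s)$, we have $D(Eg)\le Cn^2/\{(1+s)(1+t)\}$. By (A.4) and (B.1),

$$|ET_j-V_n|\le Ce^{-n\xi(\tau_j)/2}+Cn^2\log^2(1+\tau_j)\,e^{-J_j/2}.$$

This proves (b). It also shows that $NT_0$ has bias at most $e^{-cN}$.

*Step 2: a likely event.* For suitable $c_3,C_3$, the event

$$\mathcal E=\{c_3N\le S\le C_3N,\ \ |\hat m|\le C_3,\ \ \max_i|Y_i|\le N,\ \ \hat v_0\ge c_3\}$$

has probability at least $1-e^{-cN}$. None of these constants depends on the tuning.

The first two requirements follow from Chernoff bounds for $S$ and $\sum_iK_i|Y_i|$, and the third from a union bound. For the last, with probability $1-e^{-cN}$ there are at least $cN$ disjoint pairs of observations with weights at least $c$. Given the regressors, the Paley–Zygmund inequality shows that the responses in each pair differ by at least $c$ with probability at least $c$. Another Chernoff bound gives $\min_y\sum_iK_i^2(Y_i-y)^2\ge cN$.

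Define

$$H=1+N^{-1}\sum_iK_i^2Y_i^2+\Big(N^{-1}\sum_iK_i^4Y_i^4\Big)^{1/2}.$$

Then $\|H\|_2\le C$. On $\mathcal E$, we have $\hat v_0\asymp1+N^{-1}\sum_iK_i^2Y_i^2$, so

$$c\hat v_0\le H\le C\sqrt N\,\hat v_0.\tag{A.5}$$

*Step 3: comparison on $\mathcal E$.* Let $0<s,t\le\tau_0$, put $\lambda=s+t$, and let $\bar g$ be the sample mean of $g$. Consider the polydisc about $\bar g$ with radii

$$r=\frac Nn\Big(\frac{c_3\lambda}8,\ \frac{c_3\lambda}8,\ \lambda^2,\ \sqrt H,\ \lambda\sqrt H,\ \lambda\sqrt H,\ H\Big).$$

Using $u,u'\le\lambda K$ and $|\sum_iK_iY_i|\le CN$, we find for every coordinate $l$ that

$$|\bar g_l|\le Cr_l,\qquad \sum_ig_{i,l}^2\le C(nr_l)^2/N.$$

For small $\tau_0$, we have $n(\bar g_1+\bar g_2)\ge\lambda S/2$. So $\operatorname{Re}(w_1+w_2)\ge c_3\lambda N/(4n)$ on the polydisc. After decreasing $\tau_0$ if necessary, it follows that

$$|\alpha|,|\beta|\le1-c\lambda N/n,\qquad|1-\beta|\le C\lambda N/n,\qquad|\alpha-\beta|\le C\lambda^2N/n.$$

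Rewrite $\Gamma$ as

$$nw_7\beta^{n-1}+n^2w_4^2\{(1-1/n)\beta^{n-2}-\alpha^{n-1}\}-n^2(w_4w_5+w_4w_6+w_5w_6)\alpha^{n-1}.$$

The term in braces has modulus at most $C(1/n+\lambda N/n+N\lambda^2)e^{-cN\lambda}$. On the polydisc, this and (A.4) give

$$|\Gamma|\le CHN(1+N\lambda)^2e^{-cN\lambda},\qquad|\Gamma-\Gamma_{J_0}|\le CHN^2e^{-J_0/2}.$$

For small $\tau_0$, Lemma 1 applies to $\Gamma_{J_0}$ with $\delta^2=C/N$. Integrating its conclusion over $s$ and $t$ yields

$$\Big|T_0-\int_0^{\tau_0}\!\!\int_0^{\tau_0}\Gamma(\bar g)\,ds\,dt\Big|\le CH/N^2.$$

Now apply Lemma 4 to the empirical law, with $M=N^2$. By (B.1), the double integral is the pairs bootstrap variance up to $O(N^2e^{-cN})$. By (B.2), $N$ times that variance is $\hat v_0(1+O(1/N))$. Therefore

$$|NT_0-\hat v_0|\le CH/N\quad\text{on }\mathcal E.\tag{A.6}$$

In view of (A.5), $T_0>0$ on $\mathcal E$ for large $n$.

*Step 4: the complement of $\mathcal E$.* Bound every monomial in absolute value and use $(n)_j\ge(n/2)^j$. This gives

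$$|T_0|\le Cn^2\max_iY_i^2\;e^{6\tau_0S},\qquad\|T_0\|_4\le Cn^3e^{C\tau_0N}.$$

For small $\tau_0$, Hölder's inequality and Step 2 imply $\|T_0\mathbb I_{\mathcal E^c}\|_2\le e^{-cN}$. The same bound holds for $\hat v_0$, since $\hat v_0\le4N\max_iY_i^2$.

Taking the positive part thus changes $NT_0$ by at most $e^{-cN}$ in $L^2$. This proves (a). Together with (A.6), it gives $\|\hat v_+-\hat v_0\|_2\le C/N$.

*Step 5: finite $a$.* We show that $\|T_1-T_0\|_2$ is smaller than every power of $1/n$. For $s,t\le\tau_1$, let $W=Eg+G/\sqrt{n-J_1}$ be as in Lemma 2.

For jointly circular complex Gaussian variables $Z_i$, Wick's formula expresses $E|\prod_i(1+Z_i)|^2$ as a sum over partial matchings. Hence

$$E\Big|\prod_i(1+Z_i)\Big|^2\le\exp\Big(\sum_{i,j}|EZ_i\bar Z_j|\Big).\tag{A.7}$$

Both $u$ and $u'$ increase with $K$, so $0\le\operatorname{Cov}(u,u')\le Euu'$. Put

$$\kappa=\frac n{n-J_1}(1-2\xi(\tau_1))^{-2}.$$

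Factor out the means of $1-W_1$ and $1-W_2$, and apply (A.7):

$$\begin{aligned}E|\alpha(W)|^{2n}&\le\exp\{-2nE(u+u')+\kappa nE(u+u')^2\}\\&\le\exp\{-2n[\omega(s)+\omega(t)-(\kappa-1)(\xi(s)+\xi(t))]\}.\end{aligned}$$

The second line uses $(u+u')^2\le2u^2+2u'^2$.

Next,

$$(\kappa-1)L\le CJ_1L/n\le C\eta^{1+d/a},$$

while Lemma 3 gives $\omega\ge c\xi/L$ on $[0,\tau_1]$. For small $\eta$, therefore, $(\kappa-1)\xi\le\omega/2$. This is the step that limits the exponent to $k_n$.

The same argument gives $E|\beta(W)|^{2n}\le\exp\{-(2-\kappa)n\xi(s+t)\}$. Both moments are thus at most $\exp\{-n\omega(s\vee t)/2\}$.

Gaussian moment bounds and $E[Y^4|X]\le C$ give $\|D(W)\|_{2n}\le Cn^3/\{(1+s)(1+t)\}$. By Hölder's inequality,

$$\|\Gamma(W)\|_2\le\frac{Cn^3e^{-n\omega(s\vee t)/8}}{(1+s)(1+t)}.\tag{A.8}$$

The first three coordinates of $g$ have means and variances at most $\xi(s\vee t)$. So (A.4) implies, for every $J$,

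$$\|(\Gamma-\Gamma_J)(W)\|_2\le\frac{Cn^3\,2^{-J}e^{Cn\xi(s\vee t)}}{(1+s)(1+t)}.\tag{A.9}$$

On $[0,\tau_0]^2$, the integrand of $T_1-T_0$ is $U(\Gamma_{J_1}-\Gamma_{J_0})$. Lemma 2 and (A.9) bound its $L^2$ norm. Elsewhere the integrand is $U(\Gamma_{J_1})$, and we also use (A.8). In that region, Lemma 3 gives

$$n\omega(s\vee t)\ge cN\min(1,L^{d/a-1})\ge c\min(N,k_n^2/n).$$

Minkowski's inequality now yields

$$\|T_1-T_0\|_2\le Cn^5\exp\{-c\min(N,k_n^2/n)\}.$$

Assumption 3.3 completes the step and shows that $\|\hat v_\dagger-\hat v_0\|_2\le C/N$.

*Step 6: mean squared error.* Let $\gamma=(K,KY,K^2,K^2Y,K^2Y^2)$, $\hat\vartheta=N^{-1}\sum_i\gamma_i$ and $\vartheta_n=E\hat\vartheta$. Define

$$\Phi(y)=\frac{y_5}{y_1^2}-\frac{2y_2y_4}{y_1^3}+\frac{y_2^2y_3}{y_1^4}.$$

By definition and by (B.2), uniformly over $\mathcal P$,

$$\hat v_0=\Phi(\hat\vartheta),\qquad v_n=\Phi(\vartheta_n)+O(1/N).\tag{A.10}$$

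Rosenthal's inequality bounds every moment of $\sqrt N(\hat\vartheta-\vartheta_n)$. The gradient of $\Phi$ grows polynomially on $\{y_1\ge c\}$, and the contribution of $\mathcal E^c$ is exponentially small. Hence $\|\hat v_0-v_n\|_4\le C/\sqrt N$, which completes (c). ∎

### Proof of Theorem 4

(a) Write $f=f_X(x)$ and $m=m_0(x)$. By Assumption 3.5,

$$\vartheta_n\to\vartheta=f\cdot\big(1,\ m,\ \mu_2,\ \mu_2m,\ \mu_2(m^2+\sigma^2(x))\big).$$

Differentiation gives $\nabla\Phi(\vartheta)^\top\gamma=\chi/f^2$, where

$$\chi=K^2(Y-m)^2-2\mu_2\sigma^2(x)K,\qquad h^{-d}\operatorname{Var}(\chi)\to\mathcal I:=f^4s_1(x).$$

The normal limit follows from (A.10), Lyapunov's theorem and Theorem 3(c). The fourth-moment bound in Step 6 gives convergence of the variance.

(b) We may assume $\mathcal I>0$. Let $\bar\chi=\chi\,\mathbb I(|Y|\le N^{1/8})$. For fixed $\delta>0$, define

$$dP'=\{1+\delta N^{-1/2}(\bar\chi-E\bar\chi)\}\,dP.$$

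This density tends to one uniformly, so $P'\in\mathcal P$ for large $n$. The chi-square divergence between the two sample laws tends to $e^{\delta^2\mathcal I}-1$. By (A.10),

$$\sqrt N\{v_n(P')-v_n(P)\}\to\delta\mathcal I/f^2.$$

Cauchy–Schwarz and the assumption on the bias give

$$\liminf N\operatorname{Var}_P(\hat v)\ge\frac{\delta^2\mathcal I^2}{f^4(e^{\delta^2\mathcal I}-1)}.$$

Let $\delta\downarrow0$. ∎

## B. Auxiliary Lemmas

In Lemmas 1 and 2, $Q$ is a real polynomial in seven variables of degree at most $J\le n/2$. The first lemma rests on a bound for elementary symmetric polynomials of the kind in Gopalan and Yehudayoff (2020).

**Lemma 1.** *Suppose that $|Q|\le M$ on the complex polydisc about $\bar g$ with radii $r_l$, and that $\sum_ig_{i,l}^2\le(\delta nr_l)^2$ for all $l$. There are absolute constants $c,C$ such that $J\delta^2\le c$ implies $|U(Q)-Q(\bar g)|\le CM\delta^2$.*

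*Proof.* Let $\nu$ be a multi-index of degree $j\ge1$. The statistic $U((w-\bar g)^\nu)$ is $\nu!/(n)_j$ times the coefficient of $z^\nu$ in

$$\prod_i\{1+z^\top(g_i-\bar g)\}.$$

It vanishes for $j=1$. Since $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$ and $\sum_i(g_i-\bar g)=0$, the product has modulus at most $e^{j/2}$ when $|z_l|=\sqrt j/(7\delta nr_l)$ for all $l$. Cauchy's estimate gives

$$|U((w-\bar g)^\nu)|\le(14\delta\sqrt{ej})^jr^\nu.$$

The corresponding Taylor coefficient of $Q$ is at most $M/r^\nu$ in modulus, and there are at most $7^j$ multi-indices of degree $j$. The error is therefore at most $M\sum_{j=2}^J(98\delta\sqrt{ej})^j$. This is at most $CM\delta^2$ when $98\delta\sqrt{eJ}\le\frac12$. ∎

**Lemma 2.** *Let $G$ be a centred circular complex Gaussian vector with $EGG^*=\operatorname{Cov}(g)$. Then*

$$E\,U(Q)^2\le E\big|Q\big(Eg+G/\sqrt{n-J}\big)\big|^2.$$

*Proof.* After an affine change of coordinates that discards degenerate directions, we may assume that $Eg=0$ and $\operatorname{Cov}(g)$ is the identity. The statistics $U(w^\nu)$ are then orthogonal, with second moments $\nu!/(n)_{|\nu|}$. The monomials $G^\nu$ are also orthogonal, with $E|G^\nu|^2=\nu!$. Finally, $(n)_j\ge(n-J)^j$ for $j\le J$. ∎

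**Lemma 3.** *Under Assumptions 3.1–3.3, the following hold uniformly over $\mathcal P$ for large $n$.*

*(i) For $0<t\le1$, $n\xi(t)\asymp n\omega(t)\asymp Nt$.*

*(ii) If $a<\infty$ and $1\le\ell=\log(et)\le n/k_n$, then $n\xi(t)\asymp N\ell^{d/a}$ and $\omega(t)\ge c\xi(t)/\ell$.*

*Proof.* Part (i) holds because $K$ is bounded and $nEK\asymp N$.

For (ii), put $y=c_2(\|X-x\|/h)^a$, so that $tK=c_1e^{\ell-1-y}$. The density of $y$ is at most $Ch^dy^{d/a-1}$. It is at least $ch^dy^{d/a-1}$ for $y\le\ell$, because $h\ell^{1/a}\to0$.

Integrating $1-e^{-tK}\asymp\min(1,e^{\ell-y})$ gives the order of $\xi(t)$. The shell $\ell-1\le y\le\ell$ contributes at least $ch^d\ell^{d/a-1}$ to $\omega(t)$. ∎

**Lemma 4.** *Let $K\ge0$ be bounded, and let $P$ be any law, possibly discrete, with $E[Y^2|X]\le M$. For every $\tau>0$,*

$$\Big|V_n-\int_0^\tau\!\!\int_0^\tau\Gamma(Eg)\,ds\,dt\Big|\le2Me^{-n\xi(\tau)/2}.\tag{B.1}$$

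*If also $nEK\asymp N\to\infty$, then, with $\bar m=E[KY]/EK$ and $\Sigma=nE[K^2(Y-\bar m)^2]$,*

$$V_n=\frac\Sigma{(nEK)^2}\{1+O(1/N)\}+O(Me^{-cN}).\tag{B.2}$$

*Proof.* By (2.2), the double integral is the variance of $\hat m(1-e^{-\tau S})$. Conditioning on the regressors gives $\|\hat m\|_2^2\le M$ and $\|\hat me^{-\tau S}\|_2^2\le Me^{-n\xi(\tau)}$. This proves (B.1).

Replacing $Y$ by $Y-\bar m$ shifts $\hat m$ by a constant except on $\{S=0\}$, so it changes $V_n$ by $O(Me^{-cN})$. We may therefore assume $\bar m=0$.

Let $s,t\le1$, $\lambda=s+t$ and $w=Eg$. Since $E[KY]=0$,

$$n|w_l|\le\lambda nE[K^2|Y|]\le C\lambda\sqrt{N\Sigma}\qquad(l=4,5,6).$$

Moreover, $nw_7=\Sigma(1+O(\lambda))$, both $\alpha^{n-1}$ and $\beta^{n-2}$ are at most $e^{-cN\lambda}$, and

$$(n-1)\log\beta=-\lambda nEK+O(\lambda+N\lambda^2).$$

It follows that

$$\Gamma(Eg)=\Sigma e^{-\lambda nEK}+O\big(\Sigma(\lambda+N\lambda^2)e^{-cN\lambda}\big).$$

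Integrate over $[0,1]^2$ and apply (B.1) with $\tau=1$. ∎
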